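# Locking of Flat Voronoi Clusters in Manifold Learning by Semidefinite Facial Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite facial reduction unfolding (SFU) shrinks the semidefinite program of manifold learning by replacing $n$ data points with $q$ rigid flat clusters. We ask how small $q$ can be. The data are sampled from a compact smooth manifold of dimension $d\ge2$ containing a region with no isometric immersion into $\mathbb R^d$ or a round $d$-sphere. We assume that mutual nearest neighbors in different clusters are linked there. For at least polylogarithmically many Voronoi clusters with random centers, flattened onto tangent planes, we prove a threshold at $q=n^{2d/(3d+1)}$, sharp up to logarithmic factors. Below it, with high probability, the program has no feasible kernel of any rank, even if the links may stretch by an arbitrary constant factor. Above it, a stretch of $1+o(1)$ suffices. For surfaces the threshold is $n^{4/7}$, which exceeds the $O(\sqrt n)$ clusters reported for SFU. The lower bound also covers flattening by PCA, and data-dependent centers in quantitative general position. On closed manifolds, simplicial clusters avoid the threshold.

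**Keywords:** dimensionality reduction, semidefinite programming, facial reduction, lower bounds

## 1. Introduction

Maximum variance unfolding (Weinberger and Saul, 2004) learns a kernel by solving a semidefinite program (SDP) of order $n$. The SFU method [SFU] makes this program much smaller. It divides the data into $q$ nearly flat clusters, keeps each cluster rigid, and joins the clusters by links that may shorten but not lengthen. Facial reduction (Krislock and Wolkowicz, 2010) then gives an equivalent program of order $q(d+1)$. The savings are governed by $q$, and the experiments in [SFU] found $q\in O(\sqrt n)$.

The reduction is exact once the clusters are flat. On a curved manifold they must first be flattened, and the flattened pieces may no longer fit together. One might expect the SDP to absorb this error, since it can use as many dimensions as it likes. We show that extra dimensions do not remove the obstruction. Borrowing a term from finite elements (Babuška and Suri, 1992), we say that the clusters *lock*.

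We determine, up to logarithmic factors, the least factor by which links must stretch for random Voronoi clusters. Under the assumptions in the abstract, it passes from unbounded to $1+o(1)$ at $q=n^{2d/(3d+1)}$. The mechanism is geometric: flat Voronoi cells that nearly fit together must approximate a totally umbilical map, whose image lies in a plane or a sphere. The Swiss roll and the world map, two of the three data sets in [SFU], belong to exactly these exceptional geometries.

The closest earlier work concerns exact fitting. Continuous piecewise affine functions on simple convex decompositions have very few degrees of freedom (Davis, 1959; Aurenhammer, 1987), and Voronoi diagrams arise from tangent planes to a paraboloid (Edelsbrunner and Seidel, 1986). Our Step II is a quantitative version of these facts on a curved manifold. Vaxman (2012) uses per-face affine maps to model meshes with planar faces. Step III is in the spirit of the rigidity of nearly umbilical surfaces (De Lellis and Müller, 2005), although we need only a linear estimate. In the SDP literature, Drusvyatskiy et al. (2017) treat facial reduction with noisy cliques, and Arias-Castro and Pelletier (2013) study the consistency of unfolding without rigid clusters. We know of no earlier lower bound on the number of clusters that is forced by curvature.

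Sections 2 and 3 fix the notation and the model. Section 4 proves the two bounds, Section 5 gives examples, and Section 6 concludes.

## 2. Notation

Let $M\subset\mathbb R^N$ be a compact connected smooth submanifold of dimension $d\ge2$, possibly with smooth boundary, with induced metric $g$. The data $x_1,\dots,x_n$ are independent, with a density on $M$ bounded between two positive constants. We write $B(z,r)$ for the intersection of $M$ with a closed Euclidean ball. "With high probability" means with probability tending to one as $n\to\infty$.

Fix $\beta\ge1$ and put
$$\kappa=(\log n)^\beta,\qquad t=1/\kappa,\qquad b=\lceil\log^2n\rceil .$$
Constants $c,C>0$ may depend on the fixed geometry and the density. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le\kappa^AY$ for large $n$, where $A$ depends only on $d$. The cluster scale $h=h(n)$ always satisfies
$$n^{-1/d}\le h\le\kappa^{-A_0},$$
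with $A_0=A_0(d)$ sufficiently large. We put $H=b^2h$, so $H\lesssim h$.

A function is $\tilde O_2(\eta)$ on a set if $h^j|\nabla^j\varphi|\lesssim\eta$ there for $j=0,1,2$. Vector-valued functions carry Euclidean and Frobenius norms. No constant will depend on the dimension of their target.

The *chart at $p\in M$* is the orthogonal projection $\xi$ of $x-p$ onto $T_pM$. Near $p$ we have $x=p+\xi+G(\xi)$, where $G$ is normal, vanishes to second order at $0$, and has uniformly bounded derivatives. At boundary points we use a smooth extension of $M$.

## 3. Background

**Clusters.** Given distinct centers $c_1,\dots,c_q\in M$, let $V_\ell\subset M$ be the closed Voronoi cell of $c_\ell$ for the Euclidean distance. Cluster $\ell$ consists of the data in $V_\ell$, with ties broken arbitrarily. Affinity propagation, used in [SFU], also assigns points to their nearest exemplar. Put
$$\rho_\ell(x)=\tfrac12|x-c_\ell|^2,\qquad J(z)=\{\ell:\ |z-c_\ell|^2\le\min_m|z-c_m|^2+th^2\}.$$
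Call $z$ *simple* if every $c_\ell$ with $\ell\in J(z)$ is at distance at least $th$ from the affine hull of the other such centers. This is a quantitative form of general position, related to the protection of Boissonnat et al. (2013). We use two conditions.

- **(C1)** Every point of $M$ is within $h$ of a center, and every ball of radius $h$ contains at most $\kappa$ centers.
- **(C2)** In every ball of radius $b^3h$, the non-simple points can be covered by $b$ balls of radius $h$.

Under (C1), $h^{-d}\lesssim q\lesssim h^{-d}$. Lemma 10 verifies both conditions for random centers.

**Flattening.** The procedure is left open in [SFU], so we allow a class of procedures.

- **(F)** Cluster $\ell$ has mean squared distance at most $\kappa h^4$ from an affine $d$-plane $P_\ell$. Each of its points $x_i$ is replaced by a point $\hat x_i\in P_\ell$ within $\kappa h^3$ of its orthogonal projection.

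Under (C1), projection onto the tangent plane at $c_\ell$ satisfies (F). Hence so does projection onto the PCA plane, which minimizes the mean squared distance.

**The program.** Let $E_B$ be a set of links between different clusters. For $s\ge1$, consider
$$
\begin{aligned}
\textbf{maximize}\quad&\operatorname{trace}(K)\\
\textbf{subject to}\quad&K_{ii}+K_{jj}-2K_{ij}=|\hat x_i-\hat x_j|^2,&&i,j\text{ in one cluster},\\
&K_{ii}+K_{jj}-2K_{ij}\le s^2|x_i-x_j|^2,&&(i,j)\in E_B,\\
&\textstyle\sum_{ij}K_{ij}=0,\qquad K\succeq0 .
\end{aligned}\tag{1}
$$
For $s=1$ this is the SFU program of the flattened clusters, and it is equivalent to its facially reduced form. The *least stretch* $s^*$ is the infimum of the $s\ge1$ for which (1) is feasible. Allowing stretch $s$ is equivalent, up to scale, to shrinking all clusters by $1/s$.

**Links.** A *region* $\Omega$ is a compact connected domain with smooth boundary in the interior of $M$, or $M$ itself if $M$ is closed. It is *locking* if it has no isometric immersion into $\mathbb R^d$ or into a round $d$-sphere of any radius. Any region whose sectional curvature is not a nonnegative constant is locking.

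- **(L)** In a fixed neighborhood of $\Omega$, any two data points that are mutual nearest neighbors and lie in different clusters are linked.

Every $k$-nearest neighbor graph satisfies (L). Section 5.1 discusses the extreme-point rule of [SFU].

## 4. The least stretch of flat Voronoi clusters

### 4.1. Overview and main results

Define
$$\delta=(n^2h^{d-1})^{-1/(d+1)},\qquad \tau=h^2/\delta=(n^2h^{3d+1})^{1/(d+1)} .$$
Informally, $\delta$ is the length of the shortest links across a face of a cell, and $h^2$ is the mismatch created by flattening. Their ratio determines the least stretch.

**Theorem 1.** *Let $\Omega$ be a locking region. With high probability, $s^*\gtrsim\tau$ simultaneously for all centers satisfying (C1) and (C2), all flattenings satisfying (F), and all link sets satisfying (L).*

**Theorem 2.** *Suppose the centers satisfy (C1) and are independent of the data. Suppose (F) holds, and each $P_\ell$ makes an angle at most $\kappa h$ with $T_{c_\ell}M$. With high probability, $s^*-1\lesssim\tau$ for every link set.*

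**Corollary 3.** *Let $\Omega$ be locking and let (L) hold. Draw $q$ centers from the sampling density, independently of each other and of the data, and project the clusters onto the tangent planes at their centers. Put $q_*=n^{2d/(3d+1)}$. There is $A=A(d)$ such that, with high probability:*

1. *if $\log^An\le q\le q_*/\log^An$, then $s^*\ge\log n$, so the SFU program is infeasible;*
2. *if $q_*\log^An\le q\le n$, then $s^*\le1+1/\log n$.*

*Item 1 also holds for PCA planes.*

We prove Theorem 1 in three steps: (I) find links of length about $\delta$ throughout the faces; (II) show that they force the clusters to be nearly tangent to local paraboloids; (III) glue these paraboloids into a nearly umbilical isometric map.

Since $s^*\ge1$, we may assume $\tau\ge1$ in these steps. Then $nh^d\ge n^{1/3}$. "Near $\Omega$" will mean within $200H$ of $\Omega$.

### 4.2. Finding short links (Step I)

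Put $\delta'=\kappa^6\delta$.

**Lemma 4.** *With high probability, the following hold for all $z\in M$ near $\Omega$.*

1. *For $t^2h\le r\le2h$, the ball $B(z,r)$ contains between $cnr^d$ and $Cnr^d$ data points.*
2. *Let $\Sigma$ be any hyperplane through $z$ whose unit normal has a component of length at least $1/2$ in $T_zM$. Then $B(z,t^6h)$ contains mutual nearest neighbors at distance at most $\delta'$, strictly on opposite sides of $\Sigma$.*

**Proof** Item 1 follows from Chernoff's bound and a union bound over a net.

For item 2, the identities
$$(n\delta^d)^{d+1}=(nh^d)^{1-d},\qquad(\delta/h)^{d+1}=(nh^d)^{-2}$$
show that $n\delta'^d\to0$ and $\delta'/(t^6h)\to0$. Fix $z$ and $\Sigma$. On the hypersurface $M\cap\Sigma$, choose at least $c(t^6h/\delta')^{d-1}$ points $z_j$ within $t^6h/4$ of $z$, at mutual distances at least $10\delta'$.

Each $B(z_j,\delta'/2)$ contains two sets of volume at least $c\delta'^d$, on opposite sides of $\Sigma$ and at distance at least $\delta'/20$ from it. Call $j$ successful if each set contains one data point and $B(z_j,2\delta')$ contains no others. These two points are then mutual nearest neighbors.

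For a Poisson sample of mean size $n$, the successes are independent, each with probability at least $c(n\delta'^d)^2$. All fail with probability at most
$$\exp\bigl(-cn^2\delta'^{\,d+1}(t^6h)^{d-1}\bigr)=\exp(-c\kappa^{12}).$$
Conditioning on the sample size costs a factor $O(\sqrt n)$. Take a union bound over a net of pairs $(z,\Sigma)$ of size polynomial in $n$. The margin $\delta'/20$ extends the conclusion to all pairs. ∎

The rest of the proof of Theorem 1 is deterministic, given this event.

**Lemma 5.** *If $c_\ell$ is simple and near $\Omega$, the angle between $P_\ell$ and $T_{c_\ell}M$ is $\tilde O(h)$.*

**Proof** Simplicity puts all other centers at least $th$ from $c_\ell$, so $B(c_\ell,th/3)$ lies in the interior of $V_\ell$. Let $\theta$ be the largest distance of a unit tangent vector at $c_\ell$ from the direction space of $P_\ell$, attained at $e$.

Consider the balls of radius $th/100$ about the points with chart coordinates $\pm(th/4)e$. By Lemma 4, each contains a fraction $\gtrsim1$ of the cluster. By (F), each therefore contains a point within $\tilde O(h^2)$ of $P_\ell$. The difference of these points is $(th/2)e+v+O(h^2)$, with $v$ tangent and $|v|\le th/50$. Hence $\theta(th/2-th/50)\lesssim h^2$. ∎

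### 4.3. Fitting neighboring clusters together (Step II)

Let $K$ be feasible for (1), and write it as the Gram matrix of $y_1,\dots,y_n\in\mathbb R^k$, with $k\ge d$. Put
$$\eta=s\delta'+h^3 .$$
On cluster $\ell$, the map $\hat x_i\mapsto y_i$ extends to an isometric embedding of $P_\ell$. Composing it with orthogonal projection gives a 1-Lipschitz affine map $Y_\ell:\mathbb R^N\to\mathbb R^k$ with $|y_i-Y_\ell(x_i)|\le\kappa h^3$.

Suppose $c_\ell$ is simple and near $\Omega$. In a chart based within $\tilde O(h)$ of $c_\ell$, write $\gamma_\ell$ for its coordinate. On balls of radius $\tilde O(h)$, Lemma 5 and $G=\tilde O_2(h^2)$ give
$$Y_\ell=\bar Y_\ell(\xi)+\tilde O_2(h^3),\qquad \rho_\ell=\tfrac12|\xi-\gamma_\ell|^2+\tilde O_2(h^4),\tag{2}$$
where $\bar Y_\ell$ is affine and 1-Lipschitz.

**Lemma 6.** *Let $z\in V_\ell\cap V_m$ be within $60H$ of $\Omega$, with $\ell\ne m$. Suppose $z,c_\ell,c_m$ are simple. There is $a_{\ell m}\in\mathbb R^k$ with $|a_{\ell m}|\lesssim1/h$ such that*
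$$Y_\ell-Y_m+a_{\ell m}(\rho_\ell-\rho_m)=\tilde O_2(\eta)\quad\text{on }B(z,100H).\tag{3}$$

**Proof** Use the chart at $z$. The set $J(z)$ has at most $C\kappa$ elements, and projection moves each corresponding $c_j-z$ by $O(h^2)$. Thus the $\gamma_j$, $j\in J(z)$, form a simplex with heights at least $th/2$. In particular there are at most $d+1$ of them.

Summing gradients of barycentric coordinates gives a tangent vector $v$ with $|v|\le2dt^3h$ and
$$\langle v,\gamma_m-\gamma_\ell\rangle=0,\qquad\langle v,\gamma_j-\gamma_\ell\rangle=-t^4h^2\quad(j\in J(z)\setminus\{\ell,m\}).$$
Let $U$ be the window $|\xi-v|\le t^5h$. Only centers within $2h$ of $z$ can be nearest to a point of $U$. For these centers,
$$\rho_j(x)-\rho_\ell(x)=\rho_j(z)-\rho_\ell(z)-\langle\xi,\gamma_j-\gamma_\ell\rangle+O(h^4).$$
On $U$, this is at least $t^4h^2-3t^5h^2-O(h^4)>0$ for $j\in J(z)\setminus\{\ell,m\}$. It is at least $th^2/2-Ct^3h^2>0$ for $j\notin J(z)$. Hence $U$ meets only $V_\ell$ and $V_m$, which are separated there by the bisecting hyperplane $\Sigma$ of $c_\ell,c_m$.

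In the chart, $M\cap\Sigma$ is a graph of height $\tilde O(h^3)$ over $L=(\gamma_m-\gamma_\ell)^\perp$. Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $L$. Apply Lemma 4 at the $d$ points of $M\cap\Sigma$ above
$$v,\quad v+\tfrac12t^5he_1,\quad\dots,\quad v+\tfrac12t^5he_{d-1}.$$
By (L), we obtain $d$ links $(x,x')$ in $U$, of length at most $\delta'$, from cluster $\ell$ to cluster $m$. For each,
$$|Y_\ell(x)-Y_m(x)|\le s\delta'+\delta'+2\kappa h^3\lesssim\eta,$$
and the coordinate of $x$ is within $\tilde O(\eta)$ of $L$.

The affine map $D=\bar Y_\ell-\bar Y_m$ is 2-Lipschitz. It is therefore $\tilde O(\eta)$ at the projections of these $d$ points onto $L$. The projections lie within $2t^6h$ of the points chosen above, so they span a simplex in $L$ with heights $\gtrsim h$. Affine interpolation now bounds $D$ by $\tilde O(\eta)$ on the part of $L$ within $100H$ of $0$. Splitting off the component of $\xi$ normal to $L$ gives
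$$D(\xi)=-a_{\ell m}\langle\xi,\gamma_m-\gamma_\ell\rangle+\tilde O_2(\eta),\qquad |a_{\ell m}|\le\frac{2}{|\gamma_m-\gamma_\ell|}\lesssim\frac1h .$$
Finally, $\langle\xi,\gamma_m-\gamma_\ell\rangle=\rho_\ell-\rho_m+\tilde O_2(h^4)$, and (2) yields (3). ∎

We fix one vector $a_{\ell m}=a_{m\ell}$ for each such pair. Two cells are *neighbors* if they intersect. A cell $V_\ell$ is *regular* if $c_\ell$ is within $50H$ of $\Omega$ and all points of $B(c_\ell,3h)$ are simple.

**Lemma 7.** *Each regular cell has a vector $a_\ell$ with $|a_\ell|\lesssim1/h$ such that the functions*
$$F_\ell=Y_\ell+a_\ell\rho_\ell$$
*satisfy $F_\ell-F_m=\tilde O_2(\eta)$ on $B(c_\ell,99H)$ whenever $V_\ell,V_m$ are regular neighbors.*

**Proof** First let $z\in V_\ell\cap V_m\cap V_j$, with three distinct indices and $V_\ell$ regular. Lemma 6 applies to all three pairs. Adding the three relations cancels the maps $Y$ and leaves
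$$(a_{\ell m}-a_{mj})(\rho_\ell-\rho_m)-(a_{\ell j}-a_{mj})(\rho_\ell-\rho_j)=\tilde O_2(\eta).$$
The gradients of the two scalar factors at $z$ are $\gamma_m-\gamma_\ell$ and $\gamma_j-\gamma_\ell$. They span a triangle with heights at least $th/2$. Differentiating therefore gives
$$|a_{\ell m}-a_{\ell j}|\lesssim\eta/h^2.\tag{4}$$

Next we show that $\partial V_\ell$ is connected. In the chart at $c_\ell$, follow a ray $\xi=re$ with $|e|=1$ and $r\le2h$. For any other center $c_m$ within $5h$, the function $\varphi(r)=\rho_\ell-\rho_m$ is negative at $0$ and satisfies
$$r\varphi'(r)=\varphi(r)+\tfrac12|c_m-c_\ell|^2+O(r^2|c_m-c_\ell|^2).$$
So $\varphi'>0$ at every zero. Each ray thus leaves $V_\ell$ exactly once, at a radius continuous in $e$. Hence $\partial V_\ell$ is a $(d-1)$-sphere, which is connected because $d\ge2$.

This boundary is the union of at most $C\kappa$ nonempty closed sets $V_\ell\cap V_m$. Any two are joined by a chain in which consecutive sets intersect. Thus (4) holds for all neighbors $m,j$ of $\ell$. Let $a_\ell$ be any one of the $a_{\ell m}$. Replacing $a_{\ell m}$ in (3) by $a_\ell$ in front of $\rho_\ell$, and by $a_m$ in front of $\rho_m$, costs $\tilde O_2(\eta)$. ∎

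### 4.4. Recovering an umbilical map (Step III)

**Lemma 8.** *There is a smooth map $u:\Omega\to\mathbb R^k$ such that each point of $\Omega$ has a neighborhood on which $u=F_\ell+\tilde O_2(\eta)$, for a regular cell with center within $4H$ of that point.*

**Proof** Let $p_1,p_2,\dots$ be a maximal $H$-separated subset of $\Omega$. Choose a partition of unity $\psi_i$ on $\Omega$, supported in $B(p_i,2H)$, with bounded overlap and $|\nabla^j\psi_i|\le CH^{-j}$ for $j\le2$.

By (C2), the points of $B(p_i,H)$ within $100bh$ of a non-simple point have volume at most $Cb(bh)^d=o(H^d)$. Choose $z_i\in B(p_i,H)$ outside this set, and a cell $V_{\ell_i}$ containing $z_i$. This cell is regular.

Suppose $|p_i-p_j|\le4H$, and use the chart at $p_i$. By (C2), the non-simple points of $B(p_i,20H)$ lie in at most $b$ Euclidean balls of radius $h$, each containing such a point. Enlarge the radii to $10h$. Repeatedly replace two intersecting balls by one containing both, with radius at most the sum of their radii. This produces disjoint closed balls of total radius at most $10bh$. None contains $z_i$ or $z_j$.

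Since $d\ge2$, we can follow the segment from $z_i$ to $z_j$ and detour around these balls. The resulting path lies in $B(p_i,7H)$ and stays at least $9h$ from all non-simple points. Every cell it meets is regular, and it meets $\tilde O(1)$ cells. These cells contain a chain of neighbors from $\ell_i$ to $\ell_j$. Summing Lemma 7 along the chain gives
$$F_{\ell_i}-F_{\ell_j}=\tilde O_2(\eta)\quad\text{on }B(p_i,2H).$$
The map $u=\sum_i\psi_iF_{\ell_i}$ has the required property. ∎

Write $\nabla_0^2f=\nabla^2f-(\Delta f/d)g$ for the trace-free Hessian. Its kernel $\mathcal Z$ in $W^{2,2}(\Omega)$ consists of the *concircular* functions (Tashiro, 1965). For a map $f$, write $df^\top df$ for the metric it induces. We use the inequality of Nečas (1966): on a bounded Lipschitz domain, every $w\in L^2$ satisfies
$$\|w\|_{L^2}\le C\bigl(\|w\|_{W^{-1,2}}+\|\nabla w\|_{W^{-1,2}}\bigr).$$

**Lemma 9.** *The space $\mathcal Z$ is finite-dimensional and consists of smooth functions. Moreover, with constants independent of $k$:*

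1. *for each $u\in W^{2,2}(\Omega;\mathbb R^k)$ there is $u_0\in\mathcal Z^k$ with $\|u-u_0\|_{W^{2,2}}\le C\|\nabla_0^2u\|_{L^2}$;*
2. *if $\Omega$ is locking, then $\|du_0^\top du_0-g\|_{L^1}\ge c$ for every $u_0\in\mathcal Z^k$.*

**Proof** For scalar $f$, the Ricci identity gives, in distributions,
$$\operatorname{div}\nabla_0^2f=(1-1/d)\nabla\Delta f+\operatorname{Ric}(\nabla f).$$
Apply Nečas's inequality to $\Delta f$ in finitely many charts. It follows that
$$\|f\|_{W^{2,2}}\le C\bigl(\|\nabla^2_0f\|_{L^2}+\|f\|_{W^{1,2}}\bigr).$$
By Rellich compactness, $\mathcal Z$ is finite-dimensional, and the last term can be dropped on its $L^2$-orthogonal complement. Summing squares over components proves item 1. For $f\in\mathcal Z$, the Ricci identity and $\nabla^2f=(\Delta f/d)g$ give smoothness by bootstrapping.

For item 2, choose a basis $f_1,\dots,f_r$ of $\mathcal Z$ modulo constants whose differentials are orthonormal in $L^2$. Then
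$$du_0^\top du_0=\sum_{ij}S_{ij}\,df_i\otimes df_j$$
for some $S\succeq0$ of order $r$, and the integral of its trace is $\operatorname{trace}(S)$. If such metrics approached $g$ in $L^1$, the matrices $S$ would be bounded, and a limit would represent $g$ exactly.

Factoring the limit gives an isometric immersion $f$ with $\nabla^2f=a\,g$ for a vector-valued function $a$. The Hessian of an isometric immersion is its second fundamental form, so $f$ is totally umbilical. A connected totally umbilical submanifold of Euclidean space of dimension $d\ge2$ lies in a $d$-plane or a round $d$-sphere (Chen, 1973). This contradicts the assumption on $\Omega$. ∎

**Proof of Theorem 1** Put $\varepsilon=\eta/h^2$, so $\varepsilon\ge h$. Suppose that $\varepsilon\le\kappa^{-A_1}$ for a sufficiently large $A_1=A_1(d)$. Take $u$ from Lemma 8, and choose the associated index $\ell=\ell(x)$ measurably.

Let $\mathrm{II}$ be the second fundamental form of $M$. The Hessian of $Y_\ell$ on $M$ is its linear part applied to $\mathrm{II}$, which is $\tilde O(h)$ by Lemma 5. Also
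$$\nabla^2\rho_\ell=g+\langle x-c_\ell,\mathrm{II}\rangle=g+\tilde O(h^2).$$
Put $\omega=dY_{\ell(x)}$. Since $|a_\ell|\lesssim1/h$, we obtain
$$\nabla^2u=a_\ell\,g+\tilde O(\varepsilon),\qquad|du-\omega|\lesssim h|a_\ell|+\varepsilon h,\qquad\omega^\top\omega=g+\tilde O(h^2).\tag{5}$$
In particular $|\nabla_0^2u|\lesssim\varepsilon$ and $|du|\lesssim1$. Lemma 9 gives $u_0\in\mathcal Z^k$ with $\|u-u_0\|_{W^{2,2}}\lesssim\varepsilon$.

As $\mathcal Z$ is finite-dimensional, $\|\Delta u_0\|_{L^2}\le C\|du_0\|_{L^2}\lesssim1$. The first relation in (5) then gives $\|a_{\ell(\cdot)}\|_{L^2}\lesssim1$. The second gives $\|du_0-\omega\|_{L^2}\lesssim\varepsilon$. By the third,
$$\|du_0^\top du_0-g\|_{L^1}\lesssim\varepsilon .$$
For large $A_1$ this contradicts Lemma 9.

Therefore $s\delta'+h^3>\kappa^{-A_1}h^2$. Taking $A_0\ge A_1+1$ gives $s\delta'\gtrsim h^2$, that is, $s\gtrsim\tau$. ∎

Slightly relaxing the cluster equalities does not help. The same proof works if each cluster may undergo an affine map with singular values in $[1/\lambda,\lambda]$, for some $\lambda>1$ depending on $\Omega$. Only the Lipschitz constants and the last relation in (5) change, and the latter stays within the gap in Lemma 9.

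### 4.5. A matching construction

We use a standard observation (Erdős and Tetali, 1990). Suppose events are attached to tuples of independent random points, and their probabilities sum to $\mu$. Then the probability that $j$ of them occur on pairwise disjoint tuples is at most $\mu^j/j!$.

**Proof of Theorem 2** Call two data points in different clusters a *crossing pair*. If their distance is at most $r\le h$, their centers are within $3h$ of each other, and both points are within $r$ of the bisector. The bisector is uniformly transverse to $M$ there. For $R\ge h$, the expected number of such pairs in a ball of radius $R$ is therefore at most
$$C\kappa^2(R/h)^d\,n^2h^{d-1}r^{d+1}=C\kappa^2(R/h)^d(r/\delta)^{d+1}.\tag{6}$$
Note that $\delta\le h$. Taking $r=\delta h$ and $R=\operatorname{diam}M$ shows that, with high probability, all crossing pairs are longer than $\delta h$.

Join two clusters if they contain a crossing pair of length at most $t^2\delta$. Call the components of this graph *groups*. Put $j=\lceil\log n\rceil$, and suppose the group of $\ell$ contains a center farther than $10jh$ from $c_\ell$.

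Along a path to that center, each step has length at most $3h$. For $i=0,\dots,j-1$, some step starts at a distance from $c_\ell$ in $[10ih,10ih+3h]$. These steps give $j$ disjoint short pairs in $B(c_\ell,10jh)$. By (6), the expected number of short pairs in this ball is at most one. The probability that this happens for some $\ell$ is at most $q/j!\to0$. Thus, with high probability, all groups have diameter $\tilde O(h)$.

We now lay each group flat. Choose one of its centers $p$, and let $\Pi$ be the projection onto $T_pM$. Each $P_\ell$ in the group makes an angle $\tilde O(h)$ with $T_pM$. On its direction space, $\Pi$ therefore differs by $\tilde O(h^2)$ from a linear isometry $R_\ell$ into $T_pM$. With $\pi_\ell$ the projection onto $P_\ell$, place the points of cluster $\ell$ at
$$y_i=p+\Pi(c_\ell-p)+R_\ell(\hat x_i-\pi_\ell c_\ell).$$
The cluster equalities hold exactly. The component of $x_i-c_\ell$ orthogonal to $P_\ell$ has length $\tilde O(h^2)$, and its image under $\Pi$ has length $\tilde O(h^3)$. Hence
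$$y_i=p+\Pi(x_i-p)+\tilde O(h^3),\qquad y_i=x_i+\tilde O(h^2).$$

A link within a group lengthens by at most $\tilde O(h^3)$, and its original length exceeds $\delta h$. A link between groups lengthens by at most $\tilde O(h^2)$, and its original length exceeds $t^2\delta$. In both cases the relative increase is $\tilde O(\tau)$. The centered Gram matrix of the $y_i$ proves the theorem. ∎

### 4.6. Random centers

**Lemma 10.** *Let $\beta=\beta(d)$ be sufficiently large, let $q\le n$, and suppose $h=(\log^2n/q)^{1/d}\le\kappa^{-A_0}$. Then $q$ independent centers drawn from the sampling density satisfy (C1) and (C2) with high probability.*

**Proof** A ball of radius comparable to $h$ contains $\Theta(\log^2n)$ centers in expectation. Chernoff's bound and a net give (C1).

For (C2), fix $p$ in an $h$-net of $M$ and put $R=2b^3h$. Using the chart at $p$, lift each center in $B(p,R)$ to
$$w_\ell=(1,\ \gamma_\ell/R,\ |\gamma_\ell|^2/R^2)\in\mathbb R^{d+2}.$$
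Call an ordered tuple of at most $d+2$ such centers *degenerate* if its last lift is within $C_1t$ of the span of the others, where $C_1$ is a large constant.

That span lies in a hyperplane. Degeneracy thus forces a quadratic polynomial in $\gamma_\ell/R$, with coefficient norm bounded below, to have absolute value at most $C_1t$. This occurs on a fraction $O(\sqrt t)$ of the unit ball. The expected number of degenerate tuples is at most $C(qR^d)^{d+2}\sqrt t$, which is at most one for large $\beta$.

By the observation in Section 4.5, with high probability no net point has $\lceil\log n\rceil$ disjoint degenerate tuples. A maximal disjoint family then supplies $O(\log n)$ centers that meet every degenerate tuple at $p$.

Let $z\in B(p,R-2h)$ be non-simple, with coordinate $\zeta$. There are coefficients $\alpha_\ell$, supported on at most $d+2$ elements of $J(z)$, with
$$\max|\alpha_\ell|=1,\qquad\sum\alpha_\ell=0,\qquad\Bigl|\sum\alpha_\ell\gamma_\ell\Bigr|\le th .$$
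This follows from affine dependence if $|J(z)|\ge d+2$, and from non-simplicity otherwise. The numbers $|\gamma_\ell-\zeta|^2$, $\ell\in J(z)$, agree to within $th^2+CR^2h^2$. Expanding the squares gives $|\sum\alpha_\ell w_\ell|\le Ct$. So $J(z)$ contains a degenerate tuple, and $z$ is within $2h$ of one of the $O(\log n)$ selected centers. These points can be covered by $b$ balls of radius $h$, proving (C2). ∎

**Proof of Corollary 3** With $h$ as in Lemma 10,
$$\tau^{d+1}=\bigl(q_*\log^2n/q\bigr)^{(3d+1)/d}.$$
Apply Theorems 1 and 2, and take $A$ sufficiently large. ∎

## 5. Examples

### 5.1. The original link rule

In [SFU], links join mutually closest extreme points of the convex hulls of different clusters. Take these hulls in the data space. Suppose that at every point of $\Omega$ the second fundamental form is definite in some normal direction. By compactness, each data point in a fixed neighborhood of $\Omega$ is then the unique maximizer of a linear functional on its cluster, for small $h$. All these points are extreme, so (L) holds.

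Corollary 3 therefore applies with this rule to:

- every ellipsoid that is not a round sphere;
- every closed submanifold of a sphere that is not isometric to a round sphere, including the flat Clifford torus;
- every closed real-analytic submanifold of nonconstant sectional curvature, taking $\Omega$ around a point farthest from the origin.

On a non-round ellipsoid in $\mathbb R^3$, with $q=\lceil\sqrt n\rceil$ random centers and tangent planes, Theorems 1 and 2 give $s^*=n^{1/12+o(1)}$ with high probability.

### 5.2. The Swiss roll and the world map

The manifolds excluded from Theorem 1 do behave better.

**Proposition 11.** *Suppose $M$ has an isometric immersion into $\mathbb R^d$ or a round $d$-sphere. Let the centers satisfy (C1) and be independent of the data. Project the clusters onto the tangent planes at their centers, and suppose all links have length at most $\kappa h$. With high probability, $s^*-1\lesssim\tau h^{1/(d+1)}$.*

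**Proof** Regard the immersion as a map $f$ into $\mathbb R^{d+1}$. Then $\nabla^2f=a\,g$, with $a$ smooth and normal to $f$. Place cluster $\ell$ by
$$y_i=f(c_\ell)+df_{c_\ell}(\hat x_i-c_\ell).$$
With $\sigma=\min_\ell\rho_\ell$, Taylor's formula gives $y_i=f(x_i)-\sigma(x_i)a(x_i)+O(h^3)$.

For a link of length $r$, we have $|\sigma(x_i)-\sigma(x_j)|\le hr$. Expanding at $x_i$ gives
$$y_j-y_i=df_{x_i}\xi+\tilde O(hr)\,a(x_i)+\tilde O(h^3),\qquad|\xi|\le r .$$
The first two terms are orthogonal, so $|y_j-y_i|\le r+\tilde O(h^3)$. By (6), with high probability every crossing pair has length at least $t\delta h^{d/(d+1)}$. Dividing gives the claim. ∎

For surfaces the bound is $(n^2h^8)^{1/3}$. Thus $\sqrt n$ clusters, times a power of $\log n$, suffice for stretch $1+o(1)$ on a rolled-up planar domain or a round sphere.

### 5.3. Simplicial clusters

Flatness alone does not cause the threshold.

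**Proposition 12.** *Let $M$ be closed. For each sufficiently small $h>0$, there is a partition of $M$ into $O(h^{-d})$ pieces of diameter $O(h)$, with a flattening satisfying (F) with a constant in place of $\kappa$, such that $s^*\le1+O(h)$ for every finite data set and every link set.*

**Proof** Fix a smooth triangulation of $M$ and subdivide it edgewise to scale $h$. Only finitely many simplex shapes occur in the parameter complex (Edelsbrunner and Grayson, 2000). Linear interpolation at the vertices therefore gives $\phi:M\to\mathbb R^N$ such that $\phi-\mathrm{id}$ has size $O(h^2)$ and Lipschitz constant $O(h)$.

Let $\varpi$ be the nearest-point projection onto $M$. Then $\varpi\circ\phi-\mathrm{id}$ also has Lipschitz constant $O(h)$. Thus $\varpi\circ\phi$ is injective, and is a homeomorphism by invariance of domain. Put $Y=\phi\circ(\varpi\circ\phi)^{-1}$. The map $Y-\mathrm{id}$ has Lipschitz constant $O(h)$, and $Y(x)-x$ is normal to $M$ at $x$, with length $O(h^2)$.

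Take as pieces the preimages under $Y$ of the flat $d$-simplices, breaking ties arbitrarily, and set $\hat x_i=Y(x_i)$. Each simplex makes an angle $O(h)$ with the nearby tangent planes. Hence $\hat x_i$ is within $O(h^3)$ of the orthogonal projection of $x_i$, as (F) requires. The configuration $y_i=Y(x_i)$ has stretch $1+O(h)$. ∎

## 6. Conclusions

On a manifold with a locking region, and with links satisfying (L), random Voronoi clusters flattened onto tangent planes have a threshold at $n^{2d/(3d+1)}$ clusters, up to logarithmic factors. For surfaces, the $O(q^3)$ cost estimate of SFU at this threshold is about $n^{12/7}$, compared with $n^{3/2}$ at $q=\sqrt n$. On closed manifolds, simplicial clusters achieve any fixed tolerance with a number of clusters independent of $n$.

The results are asymptotic and concern feasibility. Above the threshold we obtain stretch $1+o(1)$, and do not claim feasibility at $s=1$. We have not shown that affinity propagation produces centers satisfying (C1) and (C2). Nor does Section 5.1 cover convex hulls computed after projection to $d$ dimensions.

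## References

[SFU] *Large-Scale Manifold Learning by Semidefinite Facial Reduction.* Manuscript.

E. Arias-Castro and B. Pelletier. On the convergence of maximum variance unfolding. *Journal of Machine Learning Research*, 14, 2013.

F. Aurenhammer. A criterion for the affine equivalence of cell complexes in $\mathbb R^d$ and convex polyhedra in $\mathbb R^{d+1}$. *Discrete & Computational Geometry*, 2, 1987.

I. Babuška and M. Suri. On locking and robustness in the finite element method. *SIAM Journal on Numerical Analysis*, 29, 1992.

J.-D. Boissonnat, R. Dyer, and A. Ghosh. The stability of Delaunay triangulations. *International Journal of Computational Geometry & Applications*, 23, 2013.

B.-Y. Chen. *Geometry of Submanifolds*. Marcel Dekker, 1973.

C. Davis. The set of non-linearity of a convex piecewise-linear function. *Scripta Mathematica*, 24, 1959.

C. De Lellis and S. Müller. Optimal rigidity estimates for nearly umbilical surfaces. *Journal of Differential Geometry*, 69, 2005.

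D. Drusvyatskiy, N. Krislock, Y.-L. Voronin, and H. Wolkowicz. Noisy Euclidean distance realization: robust facial reduction and the Pareto frontier. *SIAM Journal on Optimization*, 27, 2017.

H. Edelsbrunner and D. R. Grayson. Edgewise subdivision of a simplex. *Discrete & Computational Geometry*, 24, 2000.

H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry*, 1, 1986.

P. Erdős and P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1, 1990.

N. Krislock and H. Wolkowicz. Explicit sensor network localization using semidefinite representations and facial reductions. *SIAM Journal on Optimization*, 20, 2010.

J. Nečas. Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives. In *Équations aux dérivées partielles*, Presses de l'Université de Montréal, 1966.

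Y. Tashiro. Complete Riemannian manifolds and some vector fields. *Transactions of the American Mathematical Society*, 117, 1965.

A. Vaxman. Modeling polyhedral meshes with affine maps. *Computer Graphics Forum*, 31, 2012.

K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. In *Proceedings of CVPR*, 2004.
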